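# OPTIMAL CONVERGENCE EXPONENT OF SIGNED PARTICLE METHODS FOR THE ZAKAI EQUATION OF VORTEX DYNAMICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best mean square approximation of the solution of the Zakai equation by $n$ likelihood-weighted trajectories, with weights of either sign and fixed correction times. The signal is a uniformly elliptic diffusion with bounded Lipschitz coefficients, such as a regularized vortex system. For nonconstant Lipschitz sensors and positive test functions the error is at least $cn^{-3}$. The exponent $3$ is sharp if the sensor is also bounded and its range has an interior point. For such bounded sensors with mean square regularity $\alpha<1$, the sharp exponent is $1+2\alpha$.

*Mathematics Subject Classification.* Primary 60G35; Secondary 65C35, 60H15.

*Key words and phrases.* Nonlinear filtering, stochastic vortex model, Zakai equation, particle filter, lower bound, Wiener chaos.

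## 1. Introduction

Locating vortices from noisy velocity records is a model problem for data assimilation in fluids. A particle filter for this problem carries $n$ trajectories, multiplies the weight of each by its likelihood, and replaces them at regular correction times. For the regularized vortex model, S.S. Sritharan and M. Xu [16], building on A. Bain and D. Crisan [5], bound the mean square error of the unnormalized filter by $C/n$. We ask how far this rate can be improved when the trajectories, the weights and the corrections may all be redesigned.

We first fix the model. The signal $X\in\mathbb R^d$ and the observation $Y\in\mathbb R^m$ solve
$$dX_s=f(X_s)ds+\sigma(X_s)dW_s,\qquad dY_s=h(X_s)ds+dB_s, \tag{1.1}$$
where $W,B$ are Brownian motions and $X_0,W,B$ are independent under $P$. **Throughout, $f$ and $\sigma$ are bounded and Lipschitz, $\sigma\sigma^T$ is uniformly positive definite, and $h$ is Borel and locally bounded.** We work on $[0,1]$, to which any other horizon reduces by scaling.

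Let $\langle\cdot,\cdot\rangle$ be the scalar product of $L^2([0,1];\mathbb R^m)$, and put
$$\mathcal E(u)=\exp\Big(\int_0^1u\cdot dY-\frac12\int_0^1u\cdot u\,ds\Big).$$
The reference measure $\tilde P$ is defined by $dP=\mathcal E(h(X))\,d\tilde P$. Under it, $Y$ is a Brownian motion independent of $X$, and $\tilde E[\mathcal E(u)\mathcal E(v)]=e^{\langle u,v\rangle}$ for deterministic $u,v$. With $\mathcal Y_t$ the observation filtration, the solution of the Zakai equation and the filter are
$$\rho_t(\phi)=\tilde E\big[\phi(X_t)\,\mathcal E(h(X)1_{[0,t]})\,\big|\,\mathcal Y_t\big],\qquad \pi_t(\phi)=\rho_t(\phi)/\rho_t(1).$$
As in [16], the error of an approximation $\rho^n$ is $\tilde E|\rho^n_1(\phi)-\rho_1(\phi)|^2$. We call $\phi$ *positive* if it is bounded, Borel, nonnegative and not almost everywhere zero.

For the particle methods of Definition 4.1 and positive $\phi$, we prove the following.

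- If $h$ is Lipschitz and nonconstant on some ball, every method with fixed correction times has error at least $cn^{-3}$. No growth condition on $h$ is needed.
- If $h$ is bounded and Lipschitz and its range has an interior point, the error $n^{-3+o(1)}$ is attained, in every dimension.
- If instead such a bounded sensor has mean square regularity exactly $\alpha\in(0,1)$, in the sense of Section 2, the optimal error is $n^{-(1+2\alpha)+o(1)}$. For the velocity of a hollow vortex it is $n^{-2+o(1)}$.
- For additive noise, known initial state, and data bounded and holomorphic in a strip, an explicit unbiased scheme attains every exponent below $3$. It also covers sensors of linear growth on short horizons.

Our upper bounds use weights of both signs, and we do not know whether positive weights suffice. Cost means the number of trajectories. The lower bounds concern $\rho$, not $\pi$.

Exact rates for a particular branching algorithm were found by D. Crisan [8]. Ways of improving on independent sampling include the cubature filter of D. Crisan and S. Ortiz-Latorre [9] and, in discrete time, the quasi-Monte Carlo filter of M. Gerber and N. Chopin [11]. We know of no earlier determination of the best exponent over all trajectories and weights.

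Without corrections, our problem is quadrature for the kernel $e^{\langle u,v\rangle}$. General bounds for kernel quadrature give a squared error of the order of the $n$th eigenvalue of the kernel; see F. Bach [3] and the comparison in [13]. For Lipschitz sensors, the proof of Theorem 5.1 shows that this eigenvalue is at least $cn^{-2}$, so those bounds stop at exponent $2$. M. Gnewuch, K. Ritter and R. Rüßmann [12] found sharp rates for Gaussian kernels and product Gaussian measures, in a different cost model that charges for active coordinates.

Several tools are borrowed. The use of Wiener chaos for computing the filter is due to S. Lototsky, R. Mikulevicius and B.L. Rozovskii [14]. Lemma 4.2 is a quantitative form of the classical rank bound for cubature formulas. T. Dillon [10] showed that sparse signed formulas attain the order of that bound for polynomials of fixed degree. Our main new estimate is the summability of the chaos coefficients in Theorem 3.2.

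Let us recall two results that hold under our standing assumptions.

**Theorem 1.1** (D.G. Aronson [2]). *For $0<s\le1$ the transition density of $X$ satisfies*
$$C^{-1}s^{-d/2}e^{-C|x-y|^2/s}\le p_s(x,y)\le Cs^{-d/2}e^{-|x-y|^2/(Cs)}.$$
*The signal killed on leaving an open ball has a strictly positive transition density in that ball.*

**Theorem 1.2** (H.B. Stewart [17]). *The transition semigroup $P_s$ on $C_0(\mathbb R^d)$ extends holomorphically to a sector $|\arg z|<\vartheta$, and $\|P_z\|$ is bounded there for $|z|\le2$.*

An operator on $C_0$ is a kernel, and its norm is the supremum of the total variations of that kernel. Hence Theorem 1.2 also holds on the bounded Borel functions.

Section 2 describes the vortex model and its sensors. Section 3 estimates the chaos expansion of $\rho_1$. Section 4 defines the particle methods, and Section 5 proves the lower and upper bounds. Constants $c,C>0$ may change from line to line and never depend on $n$ or on a multi-index.

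## 2. Stochastic Vortex Model and Velocity Sensors

For $z\in\mathbb R^2$ write $z^\perp=(-z_2,z_1)$. Fix a core radius $\epsilon>0$ and consider three regularizations of the Biot–Savart kernel, all equal to zero at the origin:
$$K^G(z)=\frac{z^\perp(1-e^{-|z|^2/\epsilon^2})}{2\pi|z|^2},\quad K^C(z)=\frac{z^\perp}{2\pi|z|\max(|z|,\epsilon)},\quad K^H(z)=\frac{z^\perp1_{\{|z|>\epsilon\}}}{2\pi|z|^2}.$$
The first comes from a Gaussian cutoff. The second is the kernel of A.J. Chorin [7], generated by the unbounded cutoff (2.11) of [16]. The third is the field of a hollow vortex, whose vorticity lies on a circle.

For $N$ vortices with circulations $\Gamma_j\ne0$, take $d=2N$ and
$$f_i(x)=\sum_{j\ne i}\Gamma_jK^G(x_i-x_j),$$
or use any other bounded Lipschitz interaction kernel. A velocity probe at the origin records
$$h(x)=\sum_{j=1}^N\Gamma_jK(-x_j). \tag{2.1}$$
The discontinuous kernels $K^C$ and $K^H$ are used only in the sensor. For one vortex there is no drift.

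We use the following conditions, where $0<\alpha\le1$.

**(R)** The closure of $h(\mathbb R^d)$ has an interior point.

**(U$_\alpha$)** $h$ is bounded, and $E_x|h(X_{s+u})-h(X_s)|^2\le C(u/s)^\alpha$ for all $x$ and $0<s<s+u\le1$.

**(L$_\alpha$)** There is a ball $O$ such that, for every $s\in(0,1)$,
$$\liminf_{u\downarrow0}u^{-\alpha}E\big[|h(X_{s+u})-h(X_s)|^2;\,X_{s+u}\in O\big]>0.$$

Every bounded Lipschitz sensor satisfies (U$_1$), and this includes (2.1) with $K=K^G$.

**Lemma 2.1.** *The three sensors (2.1) satisfy (R). With $K=K^C$, condition (U$_\alpha$) holds for all $\alpha<1$. With $K=K^H$, conditions (U$_{1/2}$) and (L$_{1/2}$) hold. For $0<\alpha<1$, the scalar sensor $\sum_{l\ge0}2^{-\alpha l}\cos(2^lx^1)$, where $x^1$ is the first coordinate, satisfies (R), (U$_\alpha$) and (L$_\alpha$).*

*Proof.* Send all vortices but the first to infinity. This shows that the closure of the range contains $\Gamma_1K(\mathbb R^2)$, and hence a disc.

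To check (U$_\alpha$) we may assume $u\le s$. By Theorem 1.1 it suffices to bound $E|K(Z+V)-K(Z)|^2$, where $Z\sim N(z,Cs\,\mathrm{Id})$ and $V\sim N(0,Cu\,\mathrm{Id})$ are independent planar vectors. For $K^C$ the squared difference is at most $C(|V|/|Z|)^{2\alpha}$, and $E|Z|^{-2\alpha}\le Cs^{-\alpha}$. For $K^H$ it is at most
$$C|V|^2+C\,1_{\{||Z|-\epsilon|\le|V|\}}.$$
The density of $Z$ has integral at most $Cs^{-1/2}$ over any circle, so the expectation is at most $C(u/s)^{1/2}$.

For (L$_{1/2}$), require that at times $s$ and $s+u$ the first vortex is on opposite sides of the circle, the others are in a fixed ball away from the circle, and all displacements are at most $C\sqrt u$. By Theorem 1.1 this has probability at least $c\sqrt u$. On this event $h$ changes by at least $c$ when $u$ is small.

The last sensor is nonconstant and $\alpha$-Hölder, which gives (R) and (U$_\alpha$). By Parseval's identity its squared increment at lag $|v|\le1$ has integral at least $c|v|^{2\alpha}$ over a period. Theorem 1.1 then gives (L$_\alpha$). □

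## 3. Wiener Chaos Expansion for the Zakai Equation

In this section we assume (U$_\alpha$). Let $\Xi$ be auxiliary randomness independent of $(X_0,W,B)$, to be used by the particles. Let $\mathcal F_s$ be the augmented filtration generated by $\Xi$, $X_0$ and the paths of $W,B$ up to time $s$.

Fix an integer $r\ge1$. We use the orthonormal basis $(\psi_\lambda)$ of $L^2([0,1];\mathbb R^m)$ constructed by B.K. Alpert [1]. Each $\psi_\lambda$ is supported in a dyadic interval $I_\lambda$ and is a polynomial of degree less than $r$ on each half of it. Unless $I_\lambda=[0,1)$, it is orthogonal to all polynomials of degree less than $r$. At most $2rm$ indices share an interval.

Fix $h_0\in\mathbb R^m$, and put $g=h-h_0$ and $\eta_\lambda=\langle\psi_\lambda,g(X)\rangle$. Then $|\eta_\lambda|\le C|I_\lambda|^{1/2}$. If $I=I_\lambda\ne[0,1)$, the vanishing mean of $\psi_\lambda$ gives $\eta_\lambda^2\le\int_I|h(X_s)-h(X_{\inf I})|^2ds$. Hence, for $a\le\inf I$,
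$$E[\eta_\lambda^2\mid\mathcal F_a]\le C|I|\Big(\frac{|I|}{|I|+\inf I-a}\Big)^{\alpha}. \tag{3.1}$$

The variables
$$\mathcal E'(v)=e^{-\langle h_0,v\rangle-|h_0|^2/2}\,\mathcal E(h_0+v)$$
have the same scalar products $e^{\langle v,v'\rangle}$ as the $\mathcal E(v)$. The Hermite expansion of $\mathcal E(v)$ therefore transfers by isometry to
$$\mathcal E'(v)=\sum_\nu\frac{\prod_\lambda\langle\psi_\lambda,v\rangle^{\nu_\lambda}}{\sqrt{\nu!}}\,H_\nu .\tag{3.2}$$
Here $\nu$ runs over the finitely supported multi-indices, and $(H_\nu)$ is orthonormal in $L^2(\tilde P)$. Consequently
$$\rho_1=\sum_\nu H_\nu\,\mu_\nu,\qquad \mu_\nu(\phi)=\frac{e^{|h_0|^2/2}}{\sqrt{\nu!}}\,E\big[\phi(X_1)\,e^{\langle h_0,g(X)\rangle}\eta^\nu\big]. \tag{3.3}$$
Let $b_\nu$ be the total variation of the signed measure $\mu_\nu$.

We organize a multi-index by the way its intervals cluster. Let $k=|\nu|\ge1$. For a dyadic interval $J$ put $k(J)=\sum_{I_\lambda\subset J}\nu_\lambda$. Among the intervals with $k(J)>0$, link an interval to its parent when their counts agree. Each connected component is a nested sequence, which we call a *chain*. A chain $e$ has a largest interval $J_e$, a smallest interval $I_e$, and a common count $k_e$.

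Each $I_e$ either carries an index in the support of $\nu$ or has two children of positive count. Thus there are at most $2k$ chains. For $I\subset J$ define
$$q(I,J)=\frac{|I|}{|I|+\operatorname{dist}(I,\partial J)},\qquad q_e=q(I_e,J_e),\qquad \Lambda_\nu=\prod_\lambda|I_\lambda|^{\nu_\lambda/2}.$$

**Lemma 3.1.** *The following three bounds hold:*
$$b_\nu\le C^k(k!)^{-1/4}, \tag{3.4}$$
$$b_\nu\le C^k\Lambda_\nu\prod_{k_e\in\{2,3\}}q_e^{\alpha}, \tag{3.5}$$
$$b_\nu\le C^k\Lambda_\nu\prod_{k_e=1}q_e^{r}. \tag{3.6}$$

*Proof.* Bounding each factor in (3.3) gives $b_\nu\le C^k\Lambda_\nu/\sqrt{\nu!}$. By the multinomial theorem,
$$\frac{k!}{\nu!}\Lambda_\nu^4\le\Big(\sum_\lambda|I_\lambda|^2\Big)^k\le C^k .$$
Since $\Lambda_\nu/\sqrt{\nu!}\le(\Lambda_\nu^4/\nu!)^{1/4}$, we obtain (3.4).

For (3.5), consider the maximal dyadic intervals $J$ with $k(J)\in\{2,3\}$. They are disjoint. Inside such a $J$ the intervals of count at least $2$ are nested and form one or two chains. Let $I$ be the smallest of them.

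We claim that $q(I,J)$ is at most the product of the $q_e$ over these chains. For one chain this is an equality. For two chains, with end intervals $I\subset J_1\subset I_2\subset J$, put $x=|I|+\operatorname{dist}(I,\partial J_1)\le|I_2|$ and $D=\operatorname{dist}(I_2,\partial J)$. Then
$$q(I,J)\le\frac{|I|}{x+D}\le\frac{|I|}{x}\cdot\frac{|I_2|}{|I_2|+D}=q(I,J_1)\,q(I_2,J).$$

If $I\ne J$, select two factors $\eta_\lambda,\eta_{\lambda'}$ of $\eta^\nu$, possibly with $\lambda=\lambda'$, whose intervals lie in $I$. By (3.1) and the Cauchy–Schwarz inequality,
$$E\big[|\eta_\lambda\eta_{\lambda'}|\,\big|\,\mathcal F_{\inf J}\big]\le C|I_\lambda|^{1/2}|I_{\lambda'}|^{1/2}q(I,J)^\alpha .$$
Bound all other factors uniformly, and condition successively from the last $J$ to the first. This proves (3.5).

For (3.6), let $S$ be the set of chains with $k_e=1$ and $q_e<1$. Each $e\in S$ contains a single index $\lambda_e$, and $I_{\lambda_e}=I_e$. The intervals $J_e$, $e\in S$, are disjoint. Let $R$ consist of the other indices in the support of $\nu$. For complex $(z_\lambda)_{\lambda\in R}$ and $|\phi|\le1$, put
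$$v=h_0+\sum_{\lambda\in R}z_\lambda\psi_\lambda,\qquad \Psi(z)=E\Big[\phi(X_1)\,e^{\int_0^1v\cdot g(X)}\prod_{e\in S}\eta_{\lambda_e}\Big].$$
If $\lambda\in R$ and $e\in S$, then $I_\lambda$ is either disjoint from $J_e$ or strictly contains it. Hence $v$ is a single polynomial of degree less than $r$ on each $J_e$.

Introduce the operators
$$U(s,s')\varphi(x)=E\big[\varphi(X_{s'})e^{\int_s^{s'}v\cdot g(X)}\,\big|\,X_s=x\big],$$
whose norms are at most $\exp(C\int_s^{s'}|v|)$. By the Markov property, $\Psi$ is obtained by composing such operators over the gaps between the $J_e$ with the operators
$$\int_{I_e}U(a,s)\,(\psi_{\lambda_e}(s)\cdot g)\,U(s,a')\,ds,\qquad J_e=[a,a'). \tag{3.7}$$

Let $V(s)$ be multiplication by $v(s)\cdot g$, and write $w=s-a$. Expanding the exponential gives
$$U(a,s)=\sum_{j\ge0}w^j\int_{0<t_1<\dots<t_j<1}P_{t_1w}V(a+t_1w)P_{(t_2-t_1)w}\cdots V(a+t_jw)P_{(1-t_j)w}\,dt .$$
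Continue $v|_{J_e}$ as a polynomial. Equivalence of norms on polynomials gives
$$|J_e|\sup_{|s-a|\le2|J_e|}|v(s)|\le C\int_{J_e}|v| ,$$
where $s$ is complex. By Theorem 1.2 the series is holomorphic for $|\arg w|<\vartheta$, $|w|<2|J_e|$, with norm at most $C\exp(C\int_{J_e}|v|)$. The same holds for $U(s,a')$ as a function of $a'-s$.

Both operators are thus holomorphic on a disc of radius $c\operatorname{dist}(I_e,\partial J_e)$ about each point of $I_e$. Apply Cauchy's estimate to the $r$th derivative of $U(a,s)g^iU(s,a')$, for each component $g^i$. Taylor's formula and the vanishing moments of $\psi_{\lambda_e}$ then bound the norm of (3.7) by
$$C|I_e|^{1/2}q_e^r\exp\Big(C\int_{J_e}|v|\Big).$$
Therefore
$$|\Psi(z)|\le C^ke^{C\|v\|_{L^1}}\prod_{e\in S}|I_e|^{1/2}q_e^r .$$

On the circles $|z_\lambda|=\nu_\lambda|I_\lambda|^{-1/2}$ we have $\|v\|_{L^1}\le|h_0|+k$. The expectation in (3.3) is the derivative of $\Psi$ at $0$ of order $\nu|_R$. Cauchy's estimate contributes the factor
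$$\prod_{\lambda\in R}\nu_\lambda!\,|z_\lambda|^{-\nu_\lambda}\le\prod_{\lambda\in R}|I_\lambda|^{\nu_\lambda/2},$$
and (3.6) follows. □

**Theorem 3.2.** *Assume (U$_\alpha$), and let $1/(1+\alpha)<p<1$. If $r$ is large enough, then*
$$\sum_\nu2^{|\nu|}b_\nu^p<\infty .$$

*Proof.* Choose $\theta>0$ with $p':=p(1-2\theta)>1/(1+\alpha)$, and then $r$ with $r\theta p\ge2$. Let $A_e$ be the image of $I_e$ under the increasing affine map from $J_e$ onto $[0,1)$. Write $q(A)=q(A,[0,1))$. Then
$$q_e=q(A_e),\qquad \Lambda_\nu\le\prod_e|A_e|^{k_e/2}.$$
The second relation holds because $|I_\lambda|$ is at most the product of $|A_e|$ over the chains with $I_\lambda\subset I_e$.

Take the geometric mean of (3.4), (3.5) and (3.6) with weights $\theta$, $1-2\theta$ and $\theta$. This gives
$$b_\nu^p\le C^k(k!)^{-p\theta/4}\prod_eG(A_e),$$
where
$$G(A)=|A|^{p'/2}q(A)^2+|A|^{p'}q(A)^{\alpha p'}+|A|^{2p'}.$$
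The three terms cover $k_e=1$, $k_e\in\{2,3\}$ and $k_e\ge4$.

For dyadic $A$ of length $2^{-l}$, the number $1/q(A)$ is an integer in $[1,2^l]$, and each value occurs at most twice. Hence
$$\sum_{|A|=2^{-l}}G(A)\le C\big(2^{-lp'/2}+2^{-l((1+\alpha)p'-1)}+2^{-l(2p'-1)}\big).$$
Since $2p'\ge(1+\alpha)p'>1$, we get $\sum_AG(A)<\infty$.

The multi-index $\nu$ is determined by three pieces of data: the binary tree of its chains, the multiplicities of the at most $2rm$ indices at each $I_e$, and the intervals $A_e$. There are at most $C^k$ binary trees with at most $2k$ vertices. There are at most $C^k$ ways to distribute $k$ units among at most $4rmk$ places. Summing freely over the $A_e$ gives
$$\sum_{|\nu|=k}b_\nu^p\le C^k(k!)^{-p\theta/4}.$$
This remains summable in $k$ after multiplication by $2^k$. □

## 4. Particle Methods

Put $\mathcal G_s=\sigma(\Xi)\vee\mathcal Y_s$.

**Definition 4.1.** Let $0\le\tau<1$. A *particle approximation of size $n$ with last correction time $\tau$* is a process
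$$\rho^n_t=\sum_{j=1}^{n'}w_j\,\mathcal E\big(h(x_j)1_{[\tau,t]}\big)\,\delta_{x_j(t)},\qquad \tau\le t\le1, \tag{4.1}$$
where the number $n'$, the real weights $w_j$ and the continuous paths $x_j:[\tau,1]\to\mathbb R^d$ are $\mathcal G_\tau$-measurable, and $En'\le n$. For fixed $\tau$, we denote by $e_n(\phi)$ the infimum of $\tilde E|\rho_1^n(\phi)-\rho_1(\phi)|^2$ over all such approximations.

The Monte Carlo and branching methods of [16] have this form, with the noises of the particles included in $\Xi$. If $1$ is a correction time, we read the output just before that correction.

Nothing is assumed about what happens before $\tau$, and the paths may be dependent or biased. They may not be steered by observations received after $\tau$. An approximation with $\tau=0$ is also admissible for every $\tau>0$.

The next lemma uses the fact that $n$ particles contribute a matrix of rank at most $n$ to the second Wiener chaos.

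**Lemma 4.2.** *Let $\psi_1,\dots,\psi_M$ be orthonormal in $L^2([\tau,1];\mathbb R^m)$, and put $\eta=(\langle\psi_i,h(X)\rangle)_i$. Let $\Pi$ be the orthogonal projection of $\mathbb R^M$ onto the span of the vectors $v_j=(\langle\psi_i,h(x_j)\rangle)_i$, and let $\Pi^\perp=\mathrm{Id}-\Pi$. For positive $\phi$,*
$$\tilde E|\rho^n_1(\phi)-\rho_1(\phi)|^2\ge\frac1{2M}\Big(E\big[\phi(X_1)|\Pi^\perp\eta|^2\big]\Big)^2. \tag{4.2}$$

*Proof.* We may assume that the left side is finite. Put
$$y_i=\int\psi_i\cdot dY,\qquad T=|\Pi^\perp y|^2-\operatorname{tr}\Pi^\perp .$$
Under $\tilde P$, the vector $y$ is standard Gaussian and independent of $\mathcal G_\tau$. Thus $\tilde E[T\mid\mathcal G_\tau]=0$ and $\tilde ET^2\le2M$.

By the Cameron–Martin formula, weighting by the likelihood of the $j$th particle shifts $y$ by $v_j$. This shift leaves $T$ unchanged, so $\tilde E[\rho_1^n(\phi)T\mid\mathcal G_\tau]=0$.

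Under $P$, the vector $y-\eta$ is standard Gaussian and independent of $\sigma(X)\vee\mathcal G_\tau$. Since $T\ge-M$, the following expectations are defined:
$$\tilde E\big[(\rho_1(\phi)-\rho_1^n(\phi))T\big]=E[\phi(X_1)T]=E\big[\phi(X_1)|\Pi^\perp\eta|^2\big]. \tag{4.3}$$
The Cauchy–Schwarz inequality gives (4.2). □

In the other direction, one chaos term needs only a few particles.

**Lemma 4.3.** *Let $h$ be bounded, and let $h_0$ be an interior point of the closure of its range. For every $\nu$ and $x\in\mathbb R^d$, the variable $H_\nu$ is an $L^2(\tilde P)$ limit of linear combinations of at most $2^{|\nu|}$ variables $\mathcal E(h(x_j))$, with deterministic continuous paths ending at $x$.*

*Proof.* By (3.2), $\sqrt{\nu!}\,H_\nu$ is the derivative of order $\nu$ at $0$ of the smooth map $z\mapsto\mathcal E'(\sum_{\nu_\lambda>0}z_\lambda\psi_\lambda)$. It is therefore a limit of difference quotients using $\prod_\lambda(\nu_\lambda+1)\le2^{|\nu|}$ small real values of $z$.

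For each such value, $u=h_0+\sum z_\lambda\psi_\lambda$ is piecewise continuous with values in the closure of the range of $h$. Approximate it in $L^2$ by a step function with values in the range. Choose preimages of these values, and join them, and finally $x$, over very short time intervals. Since $h$ is bounded, this gives a continuous path $x_j$ with $h(x_j)$ arbitrarily close to $u$ in $L^2$. The map $\mathcal E$ is continuous from $L^2$ to $L^2(\tilde P)$. □

## 5. Optimal Convergence Results

We begin with the lower bounds.

**Theorem 5.1.** *Suppose that $h$ is Lipschitz and nonconstant on some open ball.*

*(a) For every $\tau<1$ and every positive $\phi$, we have $e_n(\phi)\ge cn^{-3}$ for all $n\ge1$.*

*(b) Let $0=t_0<\dots<t_k=1$ be deterministic times, which may depend on $n$. Suppose that on each $[t_l,t_{l+1}]$ the process $\rho^n$ has the form (4.1) with $\tau=t_l$ and $n_l\ge1$ particles. Suppose also that the corrections preserve total mass and that $E\sum_ln_l\le n$. Then*
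$$\tilde E|\rho^n_1(1)-\rho_1(1)|^2\ge cn^{-3},$$
*where $c$ does not depend on the times.*

*Proof.* (a) Normalize $0\le\phi\le1$. Let $O$ be the ball. Some component of $h$, say the first, is nonconstant on $O$. Let $g$ be a globally Lipschitz function equal to this component on $O$. Fix $\tau<a<b<1$ and put
$$\Phi=\phi(X_1)\,1_{\{X_s\in O\text{ for }a\le s\le b\}},\qquad u=\frac{b-a}{M+1}.$$
For $s\in[a,b-u]$ define
$$\psi_s=u^{-1/2}\big(1_{[s+u/2,s+u)}-1_{[s,s+u/2)}\big),$$
$$\bar\eta(s)=\int\psi_s\,g(X),\qquad \zeta(s)=u^{-1}\nabla g(X_s)^T\sigma(X_s)\int\psi_s\,W .$$
The gradient exists almost surely, by Rademacher's theorem and Theorem 1.1. Given $\mathcal F_s$, the variable $\zeta(s)$ is centered Gaussian with variance $|\sigma^T\nabla g(X_s)|^2/12\le C$.

Differentiability of $g$ at $X_s$ and dominated convergence give
$$E\big|g(X_{s+v})-g(X_s)-\nabla g(X_s)^T\sigma(X_s)(W_{s+v}-W_s)\big|^2=o(v),$$
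and this quantity is at most $Cv$ uniformly in $s$. Since $\psi_s$ has mean zero and norm one, $E|\bar\eta(s)/u-\zeta(s)|^2\to0$ boundedly as $u\to0$.

Moreover, $\zeta(s)$ is $\mathcal F_{s+u}$-measurable and bounded in $L^4$, and $E[\Phi\mid\mathcal F_{s+u}]\to E[\Phi\mid\mathcal F_s]$ in $L^2$. It follows that
$$G_u(s):=\tfrac12E[\Phi\zeta(s)^2]-E|\bar\eta(s)/u-\zeta(s)|^2\longrightarrow\tfrac1{24}E\big[\Phi\,|\sigma^T\nabla g(X_s)|^2\big]$$
boundedly on $(a,b)$. The limit is positive by Theorem 1.1, because $\nabla g\ne0$ on a subset of $O$ of positive measure. Denote its average over $(a,b)$ by $3\kappa$.

Put $s_i=a+\theta+(i-1)u$ for $1\le i\le M$. The average of $\sum_iG_u(s_i)$ over $\theta\in(0,u)$ is
$$u^{-1}\int_a^{b-u}G_u=(M+1)(3\kappa+o(1)).$$
For large $M$ we can therefore fix $\theta$ with $\sum_iG_u(s_i)\ge2\kappa M$.

Apply Lemma 4.2 to the functions $\psi_{s_i}$, placed in the first component. The variables $\zeta_i=\zeta(s_i)$ are martingale differences after time $\tau$, and $\Pi$ is $\mathcal F_\tau$-measurable. Hence
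$$E|\Pi\zeta|^2=\sum_iE[\Pi_{ii}\zeta_i^2]\le C\,E\operatorname{rank}\Pi\le Cn. \tag{5.1}$$
On $\{\Phi>0\}$ we have $\eta=\bar\eta:=(\bar\eta(s_i))_i$. Using $|x|^2\ge\frac12|y|^2-|x-y|^2$, we obtain
$$u^{-2}E\big[\phi(X_1)|\Pi^\perp\eta|^2\big]\ge\tfrac12E\big[\Phi(|\zeta|^2-|\Pi\zeta|^2)\big]-E|\bar\eta/u-\zeta|^2\ge2\kappa M-Cn .$$
Take $M$ to be a sufficiently large fixed multiple of $n$. Then (4.2) bounds the error below by $(u^2\kappa M)^2/(2M)\ge cn^{-3}$.

(b) Use the same functions $\psi_{s_i}$, with $\phi=1$, $a=1/3$ and $b=2/3$. For the indices $i$ with $[s_i,s_i+u]\subset[t_l,t_{l+1}]$, let $\eta^{(l)}$, $\Pi_l$ and $T_l$ be the objects of Lemma 4.2 on that interval. Let $\Pi$ be the direct sum of the $\Pi_l$ and the identity on the fewer than $k$ remaining coordinates. Then $E\operatorname{rank}\Pi\le2n$. Each block is known before its time interval begins, so (5.1) still holds.

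We may assume that the error is finite. Because the corrections preserve mass, $D_l=\rho_{t_l}(1)-\rho^n_{t_l}(1)$ is a square integrable $(\mathcal G_{t_l})$-martingale under $\tilde P$. By (4.3),
$$\tilde E[D_kT_l]=\tilde E[D_{l+1}T_l]=E|\Pi_l^\perp\eta^{(l)}|^2 .$$
The $T_l$ are orthogonal, so $\tilde E(\sum_lT_l)^2\le2M$. Thus (4.2) holds for this $\Pi$, and the proof ends as in (a). □

**Theorem 5.2.** *Assume (U$_\alpha$) and (L$_\alpha$) with $0<\alpha<1$. For every $\tau<1$, every positive $\phi$ and every $\gamma>0$, we have $e_n(\phi)\ge cn^{-(1+2\alpha)-\gamma}$.*

*Proof.* Normalize $\phi\le1$. Fix a small $\theta>0$, and use the basis of Section 3 with $r\theta\ge2$. Fix a dyadic interval $J$ with $\inf J>\tau$. For a process $V$ on $J$ put
$$\|V\|^2=E\Big[\phi(X_1)\int_J|V_s|^2ds\Big],\qquad \omega(V,u)^2=E\Big[\phi(X_1)\int_{J\cap(J-u)}|V_{s+u}-V_s|^2ds\Big].$$
For fixed $s<1$ and small $u$, Theorem 1.1 bounds $P_{1-s-u}\phi$ below on the ball in (L$_\alpha$). Fatou's lemma therefore gives $\omega(h(X),u)\ge cu^{\alpha/2}$ for small $u$.

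On $J$, write $h(X)=V^*+\sum_lV^l$. Here $V^*$ is the polynomial part, and $V^l$ collects the terms with $I_\lambda\subset J$ and $|I_\lambda|=2^{-l}$. By (3.1), $\|V^l\|\le C2^{-\alpha l/2}$. Since these functions are piecewise polynomials of fixed degree,
$$\omega(V^*,u)\le Cu,\qquad \omega(V^l,u)\le C\min(1,2^lu)^{1/2}\|V^l\| .$$
For $u=2^{-j}$, the levels with $|l-j|>L$ contribute at most
$$C\big(2^{-\alpha L/2}+2^{-(1-\alpha)L/2}\big)u^{\alpha/2}$$
to $\omega(h(X),u)$. Fix $L$ large. Then for each large $j$ there is a level $l$ with $|l-j|\le L$ and $\|V^l\|^2\ge c2^{-\alpha j}$.

Let $\eta$ be the vector of the $M\asymp2^j$ coefficients at this level. We have shown that
$$E[\phi(X_1)|\eta|^2]\ge cM^{-\alpha}.$$

Next we bound the norm of the matrix $G=E[\eta\eta^T\mid\mathcal F_\tau]$. By (3.1), every entry is at most $CM^{-1-\alpha}$ in absolute value. Suppose that $I_{\lambda'}$ lies at distance $D\ge M^{\theta-1}$ to the right of $I_\lambda$, and put $a=\sup I_\lambda$. Theorem 1.2 and the vanishing moments give
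$$\big|E[\eta_{\lambda'}\mid\mathcal F_a]\big|=\Big|\int\psi_{\lambda'}(s)\cdot P_{s-a}h(X_a)\,ds\Big|\le CM^{-1/2}(MD)^{-r}.$$
Thus $|G_{\lambda\lambda'}|\le CM^{-3}$. Each row has at most $CM^\theta$ entries at smaller distances, so the row sums give $\|G\|\le CM^{\theta-1-\alpha}$.

With $\Pi$ as in Lemma 4.2,
$$E\big[\phi(X_1)|\Pi^\perp\eta|^2\big]\ge cM^{-\alpha}-E\operatorname{tr}(\Pi G)\ge M^{-\alpha}\big(c-CnM^{\theta-1}\big).$$
Choose $j$ so that $M$ is comparable to a large multiple of $n^{1/(1-\theta)}$. Then (4.2) gives $e_n(\phi)\ge cM^{-1-2\alpha}$. This proves the claim for $\theta$ small. □

We now show that the exponents in these lower bounds are attained.

**Theorem 5.3.** *Assume (R) and (U$_\alpha$), and let $\gamma>0$.*

*(a) For every bounded Borel $\phi$ there is an approximation with $\tau=0$, using at most $n$ deterministic paths and real weights, whose error is at most $Cn^{-(1+2\alpha)+\gamma}\|\phi\|_\infty^2$.*

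*(b) If $X_0$ has moments of all orders, a single such approximation satisfies*
$$\tilde E|\rho^n_1(\phi)-\rho_1(\phi)|^2\le Cn^{-(1+2\alpha)+\gamma}\|\phi\|^2_{C_b^{2d}}\qquad\text{for all }\phi\in C_b^{2d}(\mathbb R^d).$$

*Proof.* Take $h_0$ as in Lemma 4.3, and $p,r$ as in Theorem 3.2. For $0<\delta<1$, let $\mathcal N=\{\nu:b_\nu>\delta\}$. Then
$$\sum_{\nu\in\mathcal N}2^{|\nu|}\le\sum_{\nu\in\mathcal N}2^{|\nu|}(b_\nu/\delta)^p\le C\delta^{-p},\qquad \sum_{\nu\notin\mathcal N}b_\nu^2\le C\delta^{2-p}. \tag{5.2}$$

(a) We may choose $x$ with $\phi(x)\ne0$. By Lemma 4.3, the sum $\sum_{\nu\in\mathcal N}\mu_\nu(\phi)H_\nu$ is approximated arbitrarily well using $C\delta^{-p}$ particles ending at $x$. By (3.3) and (5.2), the error is at most $C\delta^{2-p}\|\phi\|_\infty^2$. Taking $C\delta^{-p}=n$ gives the exponent $2/p-1$. This tends to $1+2\alpha$ as $p\downarrow1/(1+\alpha)$.

(b) Fix a small $\theta>0$, and let $Q=[-R,R]^d$ with $R=\lceil\delta^{-\theta}\rceil$. Since $h$ is bounded and $X_1$ has all moments,
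$$\|\rho_1(\phi1_{Q^c})\|_{L^2(\tilde P)}\le C\|\phi\|_\infty P(X_1\notin Q)\le C\delta\|\phi\|_\infty .$$

For $\nu\in\mathcal N$, divide $Q$ into cubes of side $1/\lceil(b_\nu/\delta)^{1/(2d)}\rceil$. On each cube, interpolate $\phi$ by a polynomial of degree less than $2d$ in each variable. The uniform error is at most $C(\delta/b_\nu)\|\phi\|_{C_b^{2d}}$.

Integrating the interpolant against $\mu_\nu|_Q$ defines a signed measure $\hat\mu_\nu$ that does not depend on $\phi$. As $p>1/2$, it has at most $CR^d(b_\nu/\delta)^{p}$ atoms, and
$$|\hat\mu_\nu(\phi)-\mu_\nu(\phi1_Q)|\le C\delta\|\phi\|_{C_b^{2d}} .$$
Apply Lemma 4.3 to each atom of each term of $\sum_{\nu\in\mathcal N}H_\nu\hat\mu_\nu$. By (5.2), this uses $C\delta^{-p-d\theta}$ particles and has error at most $C\delta^{2-p}\|\phi\|^2_{C_b^{2d}}$. Take $\theta$ small and $p$ close to $1/(1+\alpha)$. □

Combining these theorems with Lemma 2.1 gives the main result.

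**Theorem 5.4.** *Let $\phi$ be positive, fix $\tau<1$, and assume (R). With signed weights allowed as in Definition 4.1,*
$$e_n(\phi)=\begin{cases}n^{-3+o(1)}&\text{if $h$ is bounded and Lipschitz},\\ n^{-(1+2\alpha)+o(1)}&\text{if (U$_\alpha$) and (L$_\alpha$) hold, }0<\alpha<1.\end{cases}$$
*For any number of vortices, the probe (2.1) has $e_n(\phi)=n^{-3+o(1)}$ when $K=K^G$ or $K=K^C$, and $e_n(\phi)=n^{-2+o(1)}$ when $K=K^H$.*

In particular, every exponent in $(1,3]$ occurs, and no exponent above $1$ holds for all bounded continuous sensors.

Theorem 5.3 is an existence result: it needs the measures $\mu_\nu$ and may use very large weights. For analytic models we finish with a scheme that only solves the signal equation along prescribed driving paths. It combines sparse Gaussian quadrature [6], the gain from symmetric rules in J. Zech and Ch. Schwab [19], localized expansions as in [4], and B. Maurey's sampling argument [15].

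**Theorem 5.5.** *Let $\sigma$ be constant and $X_0=x_0$ deterministic. Suppose that $f$ and $h$ extend holomorphically to $\mathcal S=\{z\in\mathbb C^d:|\operatorname{Im}z|<\delta_0\}$, with $f$ bounded and*
$$|h(z)|\le C+L|z|,\qquad L\|\sigma\|\le\tfrac12 .$$
*For each $\gamma>0$ there is a randomized approximation of size $n$, with $\tau=0$ and real weights, with the following property. For all $t\le1$ and all $\phi$ bounded and holomorphic on $\mathcal S$, we have $\tilde E[\rho^n_t(\phi)\mid\mathcal Y_t]=\rho_t(\phi)$ and*
$$\tilde E|\rho^n_t(\phi)-\rho_t(\phi)|^2\le Cn^{-3+\gamma}\sup_{\mathcal S}|\phi|^2 .$$

The kernel $K^G$ is entire and bounded on strips. So the theorem applies to the Gaussian vortex model and its probe with $L=0$, on every horizon.

*Proof. Step 1: the integrand.* For a continuous path $w$, let $x^w$ solve
$$x^w(s)=x_0+\int_0^sf(x^w)+\sigma w(s),$$
and put $F(w)=\phi(x^w(t))\,\mathcal E(h(x^w)1_{[0,t]})\in L^2(\tilde P)$. Normalize $\sup_{\mathcal S}|\phi|=1$.

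On the strip of half the width, $f$ is Lipschitz and $|\operatorname{Im}f(z)|\le C|\operatorname{Im}z|$. By Gronwall's inequality and Picard iteration, $F$ is holomorphic on $\{\|\operatorname{Im}w\|_\infty<\delta_1\}$ for some $\delta_1>0$. For complex $u$ we have $\tilde E|\mathcal E(u)|^2=e^{\|u\|^2}$. Hence, for real $w$ and complex $v$ with $\|v\|_\infty<\delta_1$,
$$\|F(w+v)\|\le C\exp\Big(\frac14\int_0^1|w|^2\Big). \tag{5.3}$$

*Step 2: coordinates.* Fix $p\in(1/2,1)$ and $\theta\in(0,1/2)$ with $2p(1-\theta)>1$. At level $l$, the Lévy–Ciesielski expansion of each component of $W$ has $2^l$ tents. They have disjoint supports and height at most $2^{-l/2}$.

Divide them into blocks of size $M_l=2^{\lfloor(1-2\theta)l\rfloor}$, and apply an orthogonal Hadamard matrix within each block. Count each linear term as one more block of level zero. We obtain $W=\sum_j\xi_je_j$ with independent standard Gaussian $\xi_j$, and at level $l$
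$$\|e_j\|_\infty\le a_l:=(2^lM_l)^{-1/2},\qquad M_la_l\le2^{-\theta l}.$$
The derivatives of the $e_j$ are orthonormal. So for a finite sum $w=\sum\xi_je_j$, the right side of (5.3) is at most $Ce^{|\xi|^2/8}$.

*Step 3: one variable.* Let $Q_0$ be evaluation at $0$. For $i\ge1$, let $Q_i$ be the probability measure on $\{j/i:|j|\le i^2\}$ with weights proportional to $e^{-x^2/2}$. Put $\Delta_0=Q_0$ and $\Delta_i=Q_i-Q_{i-1}$. For $i\ge1$, the measure $\Delta_i$ has at most $4i^2$ atoms.

Fix $R_0>0$. Suppose that $G$ is holomorphic and $|G(x+z)|\le e^{x^2/8}$ for real $x$ and $|z|<R$, where $R\ge R_0$. We claim that
$$|\Delta_iG|\le CR^{-2}e^{-ci},\qquad i\ge1. \tag{5.4}$$
Indeed, $\Delta_i$ annihilates affine functions, so we may subtract $G(0)+G'(0)z$. By Cauchy's estimate for $G''$, the remainder is at most $CR^{-2}(1+x^2)e^{x^2/8}$ on $|\operatorname{Im}z|\le R_0/2$, where $x=\operatorname{Re}z$.

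For a function holomorphic and decaying on a strip of half-width $a$, with horizontal $L^1$ norms at most $A$, the trapezoidal rule of step $1/i$ has error at most $2A/(e^{2\pi ai}-1)$ [18, Theorem 5.1]. Apply this to the remainder times $e^{-z^2/2}$, and to $e^{-z^2/2}$ itself for the normalization. Discarding the nodes with $|x|>i$ changes the two sums by at most $CR^{-2}e^{-ci^2}$ and $Ce^{-ci^2}$. This proves (5.4).

*Step 4: summability.* For a finitely supported $\nu$, regard $\Delta_\nu=\bigotimes_j\Delta_{\nu_j}$ as a signed measure on driving paths. It has at most $n_\nu=\prod_{\nu_j>0}4\nu_j^2$ atoms.

If a block of level $l$ contains $k$ indices with $\nu_j>0$, give each of them the radius
$$R_j=\frac{c_0}{(1+l)^2\,k\,a_l}.$$
These radii are bounded below, since $ka_l\le2^{-\theta l}$. Tent blocks of the same level and component have disjoint supports. Thus $\sup_s\sum_{\nu_j>0}R_j|e_j(s)|<\delta_1$ if $c_0$ is small. Applying (5.4) in each variable gives
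$$\|\Delta_\nu F\|\le C\beta_\nu,\qquad \beta_\nu:=\prod_{\nu_j>0}CR_j^{-2}e^{-c\nu_j}.$$

The sum $\sum_\nu n_\nu\beta_\nu^p$ factors over the blocks. Since $\binom{M_l}k\le(eM_l/k)^k$, the factor of a block of level $l$ is at most
$$1+\sum_{k=1}^{M_l}\big(\varepsilon_lk^{2p-1}\big)^k,\qquad \varepsilon_l=C(1+l)^{4p}M_la_l^{2p}.$$
For large $l$ we have $\varepsilon_lk^{2p-1}\le C(1+l)^{4p}(M_la_l)^{2p}\le1/2$. The factor is then at most $1+\varepsilon_l\sum_kk2^{1-k}=1+4\varepsilon_l$. There are at most $2d\,2^l/M_l$ blocks at level $l$, and
$$\sum_l\frac{2^l}{M_l}\varepsilon_l\le C\sum_l(1+l)^{4p}2^{l(1-2p(1-\theta))}<\infty .$$
Hence $\Sigma:=\sum_\nu n_\nu\beta_\nu^p<\infty$.

The sum of $\Delta_\nu F$ over the multi-indices supported in the first $l$ levels telescopes to the Gaussian mean of $F$ at the corresponding piecewise linear interpolant of $W$. By (5.3), dominated convergence applies with the majorant $C\exp(\|W\|_\infty^2/4)$. Therefore
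$$\rho_t(\phi)=\sum_\nu\Delta_\nu F .$$

*Step 5: sampling.* Define $\delta$ by $\Sigma\delta^{-p}=n$. Select each $\nu$ independently with probability $p_\nu=\min(1,(\beta_\nu/\delta)^p)$. For each atom $w$ of a selected $\Delta_\nu$, use the particle $x^w$, with weight equal to the mass of that atom divided by $p_\nu$.

The expected number of particles is at most $\sum_\nu n_\nu p_\nu\le n$. The rule does not depend on $t$ or $\phi$, and it is unbiased. Its mean square error is
$$\sum_\nu(p_\nu^{-1}-1)\|\Delta_\nu F\|^2\le C\sum_{\beta_\nu<\delta}\delta^p\beta_\nu^{2-p}\le C\Sigma\,\delta^{2-p}=Cn^{-(2/p-1)} .$$
Take $p$ close to $1/2$. □

*Remark 5.6.* The upper bounds pass to the normalized filter. For real $|\phi|\le1$, let $\hat\pi$ be the ratio $\rho_t^n(\phi)/\rho^n_t(1)$ clipped to $[-1,1]$, and zero if the denominator is not positive. Distinguishing whether $\rho^n_t(1)\ge\rho_t(1)/2$ gives
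$$\rho_t(1)\,|\hat\pi-\pi_t(\phi)|\le2|\rho^n_t(\phi)-\rho_t(\phi)|+4|\rho^n_t(1)-\rho_t(1)| .$$
In the setting of Theorem 5.5, it follows that $E|\hat\pi-\pi_t(\phi)|\le Cn^{-3/2+\gamma}$ under the physical measure $P$.

## References

1. Alpert, B. K.: A class of bases in $L^2$ for the sparse representation of integral operators, *SIAM J. Math. Anal.* **24** (1993) 246–262.
2. Aronson, D. G.: Non-negative solutions of linear parabolic equations, *Ann. Scuola Norm. Sup. Pisa (3)* **22** (1968) 607–694.
3. Bach, F.: On the equivalence between kernel quadrature rules and random feature expansions, *J. Mach. Learn. Res.* **18(21)** (2017) 1–38.
4. Bachmayr, M., Cohen, A., DeVore, R., and Migliorati, G.: Sparse polynomial approximation of parametric elliptic PDEs. Part II: lognormal coefficients, *ESAIM Math. Model. Numer. Anal.* **51** (2017) 341–363.
5. Bain, A. and Crisan, D.: *Fundamentals of Stochastic Filtering*, Springer, New York, 2009.
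6. Chen, P.: Sparse quadrature for high-dimensional integration with Gaussian measure, *ESAIM Math. Model. Numer. Anal.* **52** (2018) 631–657.
7. Chorin, A. J.: Numerical study of slightly viscous flow, *J. Fluid Mech.* **57** (1973) 785–796.
8. Crisan, D.: Exact rates of convergence for a branching particle approximation to the solution of the Zakai equation, *Ann. Probab.* **31** (2003) 693–718.
9. Crisan, D. and Ortiz-Latorre, S.: A Kusuoka–Lyons–Victoir particle filter, *Proc. R. Soc. A* **469** (2013) 20130076.
10. Dillon, T.: Fixed-strength spherical designs, arXiv:2502.06002 (2025).
11. Gerber, M. and Chopin, N.: Sequential quasi Monte Carlo, *J. R. Stat. Soc. Ser. B* **77** (2015) 509–579.
12. Gnewuch, M., Ritter, K., and Rüßmann, R.: Multi- and infinite-variate integration and $L^2$-approximation on Hilbert spaces with Gaussian kernels, arXiv:2412.05368 (2024).
13. Hayakawa, S., Oberhauser, H., and Lyons, T.: Positively weighted kernel quadrature via subsampling, *Adv. Neural Inf. Process. Syst.* **35** (2022), arXiv:2107.09597.
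14. Lototsky, S., Mikulevicius, R., and Rozovskii, B. L.: Nonlinear filtering revisited: a spectral approach, *SIAM J. Control Optim.* **35** (1997) 435–461.
15. Pisier, G.: Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exp. 5, École Polytechnique, Palaiseau.
16. Sritharan, S. S. and Xu, M.: Convergence of particle filtering method for nonlinear estimation of vortex dynamics, *Commun. Stoch. Anal.* **4(3)** (2010) 443–465.
17. Stewart, H. B.: Generation of analytic semigroups by strongly elliptic operators, *Trans. Amer. Math. Soc.* **199** (1974) 141–162.
18. Trefethen, L. N. and Weideman, J. A. C.: The exponentially convergent trapezoidal rule, *SIAM Rev.* **56** (2014) 385–458.
19. Zech, J. and Schwab, Ch.: Convergence rates of high dimensional Smolyak quadrature, *ESAIM Math. Model. Numer. Anal.* **54** (2020) 1259–1307.
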